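# Optimal nonlinear estimation in semilinear parabolic systems: with accurate sensors, branch points set how far to share measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-square accuracy lost when the state of a nonlinear distributed system is estimated from the measurements within distance $R$ only. The plants are scalar parabolic equations of order $2n$ on a circle, started from rest, with white noises and noisy measurements of the whole state. For linear plants, the Kalman gain is known to decay at a rate $\theta$ given by the branch points of its Fourier symbol. We prove that this rate also governs the optimal nonlinear filter. Let the drift be a self-adjoint, constant-coefficient differential operator plus a reaction term that is bounded together with two derivatives. For any $\kappa>0$ and sufficiently accurate sensors, the normalized loss is at most $Ce^{-2(1-\kappa)\theta R}$, uniformly in time and in the length of the circle. On long circles and horizons, a matching lower bound holds for every such plant, down to losses equal to any fixed power of the sensor noise. For general Lipschitz nonlinearities and arbitrary positive noise levels, we show that the time-averaged loss is $O(1/R)$ once $R$ exceeds a threshold logarithmic in the amplitude of the state. The exponent in that bound cannot be raised above $1+1/(2n)$.

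## I. Introduction

The minimum-variance estimate of a distributed state depends, at every site, on the measurements of the whole domain. Large systems rarely allow that much communication, so practical filters use only the sensors within some distance $R$. To choose $R$, one needs to know what the discarded measurements were worth.

For linear spatially invariant systems, optimal gains are convolutions with exponentially decaying kernels [2]. Arbelaiz, Bamieh, Hosoi and Jadbabaie [1] computed the decay rate of the Kalman gain from the branch points of its symbol. For dynamics with symbol $-a\lambda^{2n}$ and white process and measurement noises of strengths $\sigma_w$ and $\sigma_v$, they found

$$\theta=\sin\Big(\frac{\pi}{4n}\Big)\Big(\frac{\sigma_w}{a\,\sigma_v}\Big)^{1/2n},\tag{1}$$

and used it as a proxy for the useful range of a measurement. Their two examples, diffusion and the linearized Swift–Hohenberg equation, are the linear parts of nonlinear models. A nonlinear filter has no Fourier symbol, and its gain is a random function of all past data. We ask: *does a branch point of the linear part still determine how far measurements must be shared when the plant is nonlinear? What remains true when the sensors are poor?*

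Much more is known about locality for linear plants. There are results on finite-radius controllers [3], [4], on communication delays [5] and on localized ensemble Kalman filters [6]. For nonlinear filters, Rebeschini and van Handel proved exponential decay of conditional correlations in lattice models with weak interactions [7], [8]. They also showed that conditioning on accurate local observations can create long-range order, and they obtained qualitative results for translation-invariant models [9]. De Wiljes and Tong [10] bounded the error of a localized ensemble filter for accurately observed nonlinear lattice models, but not its gap to the optimal filter. To our knowledge, no sharp spatial rate has been proved for the optimal filter of a nonlinear stochastic PDE.

**Main Contributions.** *(1)* For a self-adjoint linear part, a smooth bounded reaction term and accurate sensors, we prove that the loss decays with exponent $2\theta$, up to an arbitrarily small relative error. *(2)* We prove a matching lower bound over a range of radii for each such plant. This gives, to first order, the smallest radius that achieves a loss polynomially small in the sensor noise. *(3)* For Lipschitz nonlinearities and any positive noise levels, we prove a time-averaged bound of order $1/R$ with no mixing assumption.

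The proofs build on several known ideas. We represent the posterior through a backward information filter, as in the control formulation of smoothing [11]. Exchanging parts of two independent samples goes back to van den Berg [12] and Sheffield [13], and the bond representation is that of Edwards and Sokal [14]. The third result uses the link between filtering error and relative entropy [15], [16], block filters [7], [17], and coupling by feedback [18], [19]. It is a spatial counterpart of the short-memory bound of [20], and is related to area laws for mutual information [21].

**Paper Structure.** Section II fixes notation. Section III formulates the problem and states the results, which are proved in Sections IV and V. Section VI gives case studies, and Section VII concludes. The Appendix contains the complex analysis.

## II. Mathematical Preliminaries

*a) Notation.* $\mathbb T$ is a circle of length $\ell$, and $|x|$ is the distance from $x$ to the origin. Fields live on $\mathbb T\times[0,T]$, with inner product $\langle\cdot,\cdot\rangle$ and Lebesgue norms $\|\cdot\|_r$. For a random variable, $|X|_r=(\mathbb E|X|^r)^{1/r}$. White noise means unit space-time white noise. Pairings with it are Wiener or Itô integrals, and equations are understood in the mild sense [22].

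*b) Relative entropy.* Besides Girsanov's theorem and the Kallianpur–Striebel formula [22], [23], we use two standard facts.

**Fact 1** ([15], [16], [23, Ch. 7]). Suppose that under each of two laws $\mathbb P,\mathbb Q$, a field $y$ is white noise plus an adapted signal of finite expected energy. Suppose that both laws of $y$ are equivalent to that of white noise. If $h_{\mathbb P},h_{\mathbb Q}$ are the causal conditional means of the signals, then
$$\mathrm{KL}(\mathbb P_y\|\mathbb Q_y)=\tfrac12\mathbb E_{\mathbb P}\|h_{\mathbb P}-h_{\mathbb Q}\|_2^2 .$$

**Fact 2** (Föllmer; see [24]). If $w$ is white noise and $u$ is adapted, the relative entropy of the law of $w+u$ with respect to that of $w$ is at most $\frac12\mathbb E\|u\|_2^2$.

## III. Problem Formulation & Main Results

### A. The nonlinear spatially invariant system

For $n\in\mathbb N$, consider the real scalar plant

$$\partial_t\psi=-a(-\partial_x^2)^n\psi+\sum_{k=0}^{2n-1}\partial_x^kf_k(\psi)+\sigma_ww,\qquad y=\psi+\sigma_vv,\qquad\psi(\cdot,0)=0.\tag{2}$$

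**Assumption 1.** The constants $a,\sigma_w,\sigma_v$ are positive, $w$ and $v$ are independent white noises, and each $f_k$ is Lipschitz with constant $\Lambda_k$.

Picard iteration then gives a unique solution, which is stationary in space. The exponential law concerns the following subclass.

**Assumption 2.** The drift in (2) is $\mathcal A\psi+f(\psi)$. The operator $\mathcal A$ has Fourier symbol $\hat{\mathcal A}_\lambda=-a\lambda^{2n}+\sum_{k=0}^{n-1}a_k\lambda^{2k}$ with real $a_k$. The function $f\in C^2(\mathbb R)$ and its first two derivatives are bounded.

The operator $\mathcal A$ need not be stable.

### B. The filtering problem

Let $\tilde\psi(x,t)$ be the conditional mean of $\psi(x,t)$ given all measurements up to time $t$. Let $\tilde\psi_R(x,t)$ be its conditional mean given only those within distance $R$ of $x$. Write $o=(0,T)$. The *loss at radius $R$* is

$$\Delta(R,T)=\mathbb E|\psi(o)-\tilde\psi_R(o)|^2-\mathbb E|\psi(o)-\tilde\psi(o)|^2=\mathbb E|\tilde\psi(o)-\tilde\psi_R(o)|^2.$$

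It is the least excess error of any estimator of radius $R$, and it is nonincreasing in $R$. Put $\Delta_\infty(R)=\liminf_{\ell\to\infty}\liminf_{T\to\infty}\Delta(R,T)$.

### C. Main results

Define the scales
$$t_*=\sigma_v/\sigma_w,\qquad l_*=(at_*)^{1/2n},\qquad\psi_*^2=\sigma_w\sigma_v/l_*.$$
Up to factors depending on $n$, the last two are the information lengthscale and the error variance of [1]. The remaining parameters enter through the dimensionless group

$$\varepsilon=\max\Big\{\max_{k<n}|a_k|\,t_*l_*^{-2k},\ \max_{j=0,1,2}t_*\psi_*^{\,j-1}\sup|f^{(j)}|\Big\}.$$

For a fixed drift and fixed $\sigma_w$, we have $\varepsilon=O(\sigma_v^{1/2n})$ as $\sigma_v\to0$. Thus accurate sensors make $\varepsilon$ small however strong the nonlinearity is.

**Theorem 1 (Branch-point law).** *Let Assumptions 1 and 2 hold, let $\theta$ be given by (1), and let $\kappa\in(0,1)$. There are $\varepsilon_0,C>0$, depending only on $n$ and $\kappa$, such that the following hold whenever $\varepsilon\le\varepsilon_0$.*

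*i) For all $\ell$, all $T$ and all $R\ge2l_*$,*
$$\Delta(R,T)\le C\,\psi_*^2\,e^{-2(1-\kappa)\theta R}.$$

*ii) For $2l_*\le R\le\kappa^{-1}l_*\log(1/\varepsilon)$,*
$$\Delta_\infty(R)\ge C^{-1}\psi_*^2\,e^{-2(1+\kappa)\theta R}.$$

In i) there is no error floor: with the plant and sensors fixed, the bound holds as $R\to\infty$.

**Corollary 1 (How far to share).** *Fix $\sigma_w$ and a drift satisfying Assumption 2. Let $R_\delta=\inf\{R:\Delta_\infty(R)\le\delta\psi_*^2\}$. If $\sigma_v\to0$ and $\delta\to0$ with $\delta\ge\sigma_v^{\,r}$ for some fixed $r$, then*
$$R_\delta=(1+o(1))\,\frac{\log(1/\delta)}{2\theta}.$$

*Proof.* We have $\log(1/\delta)\le(2nr+o(1))\log(1/\varepsilon)$. For small $\kappa$, radii between $2l_*$ and $\log(1/\delta)/(2\theta)$ therefore lie in the range of ii). Apply both bounds and monotonicity, and let $\kappa\to0$. ∎

With poor sensors, the fastest rate of the lower-order terms also matters. Put
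$$\Lambda=\max_k(\Lambda_k^{2n}a^{-k})^{1/(2n-k)},\quad t_\Lambda=\Big(\Lambda+\frac{\sigma_w}{\sigma_v}\Big)^{-1},\quad l_\Lambda=(at_\Lambda)^{1/2n},\quad\psi_\Lambda^2=\frac{\sigma_v^2}{t_\Lambda l_\Lambda}.$$

**Theorem 2 (Arbitrary noise levels).** *Let Assumption 1 hold, and let $M=\sup_{t\le T}|\psi(0,t)|_2$. If $R\ge2l_\Lambda\log(3+M/\psi_\Lambda)$, then*
$$\frac1T\int_0^T\Delta(R,t)\,dt\le C\,\frac{\sigma_w\sigma_v+\Lambda\sigma_v^2}{R}\,\log\Big(2+\frac{\Lambda\sigma_v}{\sigma_w}\Big),$$
*where $C$ depends only on $n$.*

## IV. Spatial Locality of the Nonlinear Filter

We prove Theorem 1 by comparing the posteriors of two measurement records that agree within distance $R$.

Measure length, time and state in units of $l_*,t_*,\psi_*$. Then $a=\sigma_w=\sigma_v=1$ and $\theta=\sin(\pi/4n)$, while $|a_k|\le\varepsilon$ and $|f^{(j)}|\le\varepsilon$ for $j\le2$. The loss vanishes if $\ell\le2R$, so assume $\ell>2R\ge4$.

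Fix $\eta\in(0,\theta)$ and set
$$\gamma=(\theta-\eta)/6,\qquad\eta_k=\eta+k\gamma.$$
In this section, constants depend only on $n$ and $\eta$, and $\varepsilon$ is sufficiently small in terms of these.

### A. The posterior as a weighted white noise

Write $\alpha=\hat{\mathcal A}_\lambda$, and let $P$ solve the Riccati equation
$$\dot P=1+2\alpha P-P^2,\qquad P(0)=0.$$
Let $\mathcal P$ be the operator that acts at time $t$ with symbol $P(T-t)$. Put $\mathcal D=\partial_t-\mathcal A$, and let $\mathcal U=(\mathcal D+\mathcal P)^{-1}$ with zero initial condition. For fields with $h(\cdot,0)=0$,

$$h=\mathcal U(\mathcal Dh+\mathcal Ph),\qquad\mathcal U^*h=\mathcal Ph+\mathcal U^*\mathcal P\mathcal Dh.\tag{3}$$

The second identity holds in each Fourier mode, because both sides vanish at time $T$ and $-\partial_t-\mathcal A+\mathcal P$ maps both to $h$.

**Lemma 1 (Kernel bounds).** *There is $c_0>0$ such that the following holds for the metric $d=|x-x'|+c_0|t-t'|$ and for $0\le k<2n$. The kernels of $\mathcal U$, $\mathcal U^*$, $\mathcal P\mathcal U\partial_x^k$ and $\mathcal U^*\mathcal P\partial_x^k$ are bounded by $e^{-\eta_4d}$ times a function of $(x-x',t-t')$ whose $L^1$ and $L^2$ norms are at most $C$. The same is true of $\mathcal U\partial_x^k$ on $|x-x'|\ge1$. The spatial kernel of $\mathcal P$ is bounded by $Ce^{-\eta_5|x|}$.*

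The proof is in Appendix A. By Young's inequality, if $\omega$ is $\eta_4$-Lipschitz for $d$ and $1\le r\le\infty$, then

$$\|e^\omega\mathcal Uh\|_r+\|e^\omega\mathcal Ph\|_r\le C\|e^\omega h\|_r,\qquad\|e^\omega\mathcal Uh\|_\infty\le C\|e^\omega h\|_3.\tag{4}$$

Define three linear functions of the measurements,
$$q=\mathcal U^*y,\qquad m=\mathcal Uq,\qquad\beta=q-\mathcal Pm,$$
and three unobserved fields,
$$\phi=\psi-m,\qquad p=q-\mathcal P\psi=\beta-\mathcal P\phi,\qquad\xi=w-p.$$
Applying (3) to $h=\psi$ gives

$$\phi=\mathcal U\xi+\mathcal Uf(m+\phi),\qquad p=\mathcal U^*v+\mathcal U^*\mathcal P\big(w+f(\psi)\big).\tag{5}$$

By (4), the first equation is a contraction. It determines $\phi$ from $y$ and $\xi$.

**Lemma 2 (Posterior law).** *Given $y$, the law of $\xi$ has density proportional to $\exp\langle f(m+\phi),\beta-\mathcal P\phi\rangle$ with respect to white noise.*

*Proof.* Take the reference law under which $y$ is white noise independent of $w$. By the Kallianpur–Striebel formula, the posterior of $w$ has density proportional to $\exp(\langle\psi,y\rangle-\frac12\|\psi\|_2^2)$.

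In each real Fourier mode, apply Itô's formula to $q\psi-\frac12P(T-t)\psi^2$. This quantity vanishes at $t=0$ and $t=T$. We have $-\partial_tq=(\mathcal A-\mathcal P)q+y$, and there is no covariation between $y$ and $w$. Using the Riccati equation and summing over modes gives

$$\langle\psi,y\rangle-\tfrac12\|\psi\|_2^2=\Big[\langle p,w\rangle-\tfrac12\|p\|_2^2\Big]+\langle f(\psi),p\rangle+\tfrac12\|q\|_2^2-\tfrac12\int_0^T\!\operatorname{tr}\mathcal P\,dt.$$

The last two terms are finite and depend only on $y$. For fixed $y$, the field $p$ is adapted and equals a Gaussian field plus a bounded one. Novikov's condition therefore holds on short time intervals. Hence the exponential of the bracket is the Girsanov density under which $\xi=w-p$ is white. ∎

The weight in Lemma 2 contains no stochastic integral, so it can be estimated path by path. Taking $f=0$ shows that $m(o)$ is the Kalman estimate designed for the linear part. In general,
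$$\tilde\psi(o)=m(o)+\mathbb E[\phi(o)\mid y].$$

### B. Two records that agree in the window

Let $(w',v')$ be a copy of $(w,v)$ that is conditionally independent of it given the measurements in $|x|\le R$. Primes denote the corresponding fields, and $h^\circ=h-h'$. Then $y^\circ=0$ on $|x|\le R$, and

$$\sqrt{2\Delta(R,T)}=\big|\,m^\circ(o)+\mathbb E[\phi^\circ(o)\mid y,y']\,\big|_2.\tag{6}$$

Outside the window, the two records may differ by the full amplitude of the state. The next bound does not depend on that amplitude.

**Lemma 3 (Linear part).** *Let $E(x)=e^{-\eta_3(R-|x|)_+}$. Then $|\beta^\circ(x,t)|_6\le CE(x)$ everywhere, and $|m^\circ(x,t)|_6\le CE(x)$ for $|x|\le R-2$.*

*Proof.* Take a smooth cutoff $\chi(x)$ with uniformly bounded derivatives, equal to $0$ on $|x|\le R-1$ and to $1$ on $|x|\ge R$. Write
$$\chi\mathcal A-\mathcal A\chi=\sum_{k<2n}\partial_x^k\circ\chi_k,$$
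where the $\chi_k$ are bounded and supported in $R-1\le|x|\le R$. On that set $y^\circ=0$, so $\psi^\circ=-v^\circ$. Thus $h=\chi\psi^\circ$ satisfies
$$\mathcal Dh=\nu:=\chi\big(w^\circ+f(\psi)-f(\psi')\big)-\sum_{k<2n}\partial_x^k(\chi_kv^\circ).$$

Also $y^\circ=\chi y^\circ=h+\chi v^\circ$. Put $\bar p=\mathcal U^*\mathcal P\nu+\mathcal U^*(\chi v^\circ)$. Then (3) yields
$$q^\circ=\mathcal Ph+\bar p,\qquad m^\circ=h-\mathcal U\nu+\mathcal U\bar p,\qquad\beta^\circ=\bar p+\mathcal P\mathcal U\nu-\mathcal P\mathcal U\bar p.$$

The sources $\nu$ and $\chi v^\circ$ are supported in $|x|\ge R-1$. They are built from a bounded field and from $w,w',v,v'$, each of which is white on its own. Lemma 1 therefore bounds the $|\cdot|_6$ norms of $\bar p$ and $\mathcal P\mathcal U\nu$ by $CE(x)$. It does the same for $\mathcal U\nu$ on $|x|\le R-2$, where $h=0$. Minkowski's inequality and Lemma 1 transfer the bound from $\bar p$ to $\mathcal U\bar p$ and $\mathcal P\mathcal U\bar p$. ∎

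The main step is to show that the nonlinear correction is both small and local.

**Proposition 1.** $\ \big|\mathbb E[\phi^\circ(o)\mid y,y']\big|_2\le C\varepsilon e^{-\eta R}$.

The next three subsections prove this.

### C. Exchanging the two samples cell by cell

Cut $\mathbb T$ into arcs of length between $1/2$ and $1$. Cut $[0,T]$ into unit intervals, one of which may be shorter. Their products are the *cells*.

Each cell $b$ carries a *free index* $b$ and a *pinned index* $\bar b$, both located at its center. Write $x_i$ for the spatial position of index $i$. A $d$-ball of radius $r$ contains at most $C(1+r)^2$ indices.

Give each index a parameter $s_i\in[-1,1]$. Free parameters interpolate between the two samples:
$$z^s=\sum_b\Big[\tfrac{1+s_b}2\,\mathcal U(1_b\xi)+\tfrac{1-s_b}2\,\mathcal U(1_b\xi')\Big].$$
Pinned parameters interpolate between the two records. On the cell $b$, set
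$$\beta^s=\tfrac{1+s_{\bar b}}2\beta+\tfrac{1-s_{\bar b}}2\beta',\qquad F^s(u)=\tfrac{1+s_{\bar b}}2f(m+u)+\tfrac{1-s_{\bar b}}2f(m'+u).$$
Let $\phi^s$ solve $\phi^s=z^s+\mathcal UF^s(\phi^s)$, and define
$$\varphi^s=F^s(\phi^s),\qquad p^s=\beta^s-\mathcal P\phi^s,\qquad U(s)=\langle\varphi^s,p^s\rangle,$$
$$H(s)=U(s)+U(-s),\qquad G(s)=\phi^s(o)-\phi^{-s}(o).$$

The function $H$ is even and $G$ is odd. The stochastic convolutions above have continuous versions [22]. The implicit function theorem in the supremum norm then shows that $H$ and $G$ are $C^2$.

Given $(y,y')$, the fields $\xi,\xi'$ are independent, with the laws of Lemma 2. The law of two independent white noises is unchanged when their restrictions to a cell are exchanged. Averaging over all such exchanges gives

$$\mathbb E[\phi^\circ(o)\mid y,y']=\mathbb E[\,\overline G\mid y,y'],\qquad\overline G=\frac{\sum_sG(s)e^{H(s)}}{\sum_se^{H(s)}}.\tag{7}$$

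In these sums, free parameters take the values $\pm1$ and pinned parameters equal $1$. It is thus enough to bound $|\overline G|_2$.

Write $\|h\|_{(i)}=\|e^{\eta_3d(i,\cdot)}h\|_3$. The *sizes* of the indices are
$$N_b=\|\mathcal U(1_b\xi^\circ)\|_{(b)}+e^{\eta_3d(b,o)}|\mathcal U(1_b\xi^\circ)(o)|,\qquad N_{\bar b}=\|1_b\min(1,|m^\circ|)\|_3+\|1_b\beta^\circ\|_3.$$
By Lemma 3 and Minkowski's inequality,

$$|N_i|_6\le Ce^{-\eta_3(R-|x_i|)_+}\qquad\text{for pinned }i.\tag{8}$$

Because the noises are Gaussian, a large domain contains cells of large size. The next lemma controls them.

**Lemma 4 (Large noise is rare).** *There are random variables $Z_i\ge1$ with $|Z_i|_6\le C$ and the following properties.*

*i) $N_i\le CZ_i$, and $\|e^{-2\gamma d(i,\cdot)}p^s\|_3\le CZ_i$ for all $s$.*

*ii) For distinct unordered pairs $\{i_l,j_l\}$, $l=1,\dots,k$, with $r_l=d(i_l,j_l)$,*
$$\Big|\prod_lZ_{i_l}^2Z_{j_l}\Big|_6\le\prod_lC(1+r_l)^5.$$

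*Proof.* For a cell $b$, let $\Xi_b$ be the sum of $\|h\|_{(b)}+e^{\eta_3d(b,o)}|h(o)|$ over the three Gaussian fields
$$h=\mathcal U(1_bw),\qquad\mathcal U^*(1_bv),\qquad\mathcal U^*\mathcal P(1_bw).$$
The $\Xi_b$ are independent. By Lemma 1, these fields have pointwise standard deviation at most $Ce^{-\eta_4d(b,\cdot)}$. Minkowski's inequality gives $|\Xi_b|_r\le C\sqrt r$ for $r\ge3$. Hence, for some $c_1>0$,

$$\mathbb Ee^{u\Xi_b^2}\le e^{Cu}\qquad(0\le u\le c_1).\tag{9}$$

Put
$$Z_i=1+\sum_be^{-\gamma d(i,b)}(\Xi_b+\Xi_b').$$
Then $|Z_i|_6\le C$ and $Z_j\le e^{\gamma d(i,j)}Z_i$.

*Part i).* Call a field $h$ *dominated* if $\|1_bh\|_3\le CZ_b$ for all $b$. By (4) and the last inequality, $\mathcal P$ preserves this property.

By (5) and $|f|\le\varepsilon$, the fields $p,p'$ are dominated. Since $\xi=w-p$, (4) gives $\|\mathcal U(1_b\xi)\|_{(b)}\le CZ_b$. The same bound holds for the weighted value at $o$, and for $\xi'$. Thus $N_b\le CZ_b$, and $z^s$ is dominated.

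It follows in turn that $\phi^s=z^s+O(\varepsilon)$, $\beta=p+\mathcal P\phi$, $\beta'$ and $p^s$ are dominated. This bounds $N_{\bar b}$. Finally,
$$\|e^{-2\gamma d(i,\cdot)}p^s\|_3\le C\sum_be^{-2\gamma d(i,b)}Z_b\le CZ_i.$$

*Part ii).* Let $\mu_l=c_2(1+r_l)^{-3}$ with $c_2>0$ small. Then
$$(Z_{i_l}^2Z_{j_l})^6\le C\mu_l^{-9}\exp\big(\mu_l(Z_{i_l}^2+Z_{j_l}^2)\big).$$
Since the pairs are distinct, those containing a given index $i$ have total weight at most $c_2\sum_j(1+d(i,j))^{-3}\le Cc_2$. By Cauchy–Schwarz in the definition of $Z_i$,
$$\sum_l\mu_l(Z_{i_l}^2+Z_{j_l}^2)\le Ck+\sum_bu_b(\Xi_b^2+\Xi_b'^2),$$
where $0\le u_b\le Cc_2$ and $\sum_bu_b\le Ck$.

Choose $c_2$ so that $2u_b\le c_1$. Separate the primed from the unprimed variables by Cauchy–Schwarz. Independence and (9) then bound the expected exponential by $e^{Ck}$. Taking sixth roots proves ii). ∎

**Lemma 5 (Interactions).** *Let $J_{ij}=\sup_s|\partial_i\partial_jH|$ and $g_j=\sup_s|\partial_jG|$. Then*
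$$J_{ij}\le C\varepsilon Z_iN_iN_je^{-\eta_1d(i,j)},\qquad g_j\le CN_je^{-\eta_3d(j,o)}.$$
*For pinned $j$, the second bound holds with an additional factor $\varepsilon$.*

*Proof.* Drop the superscript $s$, and let subscripts denote derivatives in $s_i,s_j,u$. The functions $z,\beta,F$ are affine in $s$, and
$$|F|,|F_u|,|F_{uu}|\le\varepsilon,\qquad\|z_i\|_{(i)}+\|\beta_i\|_{(i)}\le CN_i,\qquad\|F_i\|_{(i)}+\|F_{iu}\|_{(i)}\le C\varepsilon N_i.$$

We have $\phi_i=z_i+\mathcal U\varphi_i$ and $\varphi_i=F_i+F_u\phi_i$. By (4) and the smallness of $\varepsilon$,
$$\|\phi_i\|_{(i)}+\|p_i\|_{(i)}\le CN_i,\qquad\|\varphi_i\|_{(i)}\le C\varepsilon N_i.$$
The second bound in (4) now gives the claims about $g_j$, since $z_j=0$ for pinned $j$.

For second derivatives, the triangle inequality and Hölder's inequality give

$$\|e^{2\gamma d(i,\cdot)}h_1h_2\|_{3/2}\le e^{-\eta_1d(i,j)}\|h_1\|_{(i)}\|h_2\|_{(j)}.\tag{10}$$

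Apply (10) and (4) to
$$\varphi_{ij}=F_{iu}\phi_j+F_{ju}\phi_i+F_{uu}\phi_i\phi_j+F_u\,\mathcal U\varphi_{ij}.$$
This yields $\|e^{2\gamma d(i,\cdot)}\varphi_{ij}\|_{3/2}\le C\varepsilon N_iN_je^{-\eta_1d(i,j)}$. Finally,
$$U_{ij}=\langle\varphi_{ij},p\rangle+\langle\varphi_i,p_j\rangle+\langle\varphi_j,p_i\rangle-\langle\varphi,\mathcal P\mathcal U\varphi_{ij}\rangle.$$
Bound the first term by Hölder's inequality and Lemma 4 i). For the others, use (10), (4), $|\varphi|\le\varepsilon$ and $\|e^{-2\gamma d(i,\cdot)}\|_3\le C$. ∎

### D. A percolation bound

Order the free indices by increasing $|x_i|$, and place all pinned indices after them. This choice of order is what preserves the full exponent.

For each $i$, list its predecessors by increasing distance from $i$. For a predecessor $j$, let $X_{ij}$ consist of $i$ and that list up to and including $j$. Also list the free indices by increasing distance from $o$, and let $X_j$ be this list up to and including $j$.

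A *chain* from a free index $j$ is a sequence of distinct pairs $(i_1,j_1),\dots,(i_k,j_k)$, with $k\ge1$ and each $j_l$ preceding $i_l$, such that:

- consecutive sets among $X_j,X_{i_1j_1},\dots,X_{i_kj_k}$ intersect;
- $i_k$ is pinned, and $i_1,\dots,i_{k-1}$ are free.

**Lemma 6.**
$$|\overline G|\le\sum_{j\ \mathrm{pinned}}g_j+\sum_{j\ \mathrm{free}}g_j\sum_{\mathrm{chains\ from}\ j}\ \prod_{l=1}^k2J_{i_lj_l}.$$

*Proof.* Let $s_X$ be $s$ with its coordinates outside $X$ set to zero. With $X=X_{ij}$, define
$$H_{ij}(s)=H(s_X)-H(s_{X\setminus\{i\}})-H(s_{X\setminus\{j\}})+H(s_{X\setminus\{i,j\}}).$$
This function is even, depends only on the coordinates in $X_{ij}$, and satisfies $|H_{ij}|\le J_{ij}$. Telescoping first in $i$ and then in $j$ gives
$$H(s)=H(0)+\sum_i\big[H(s_{\{i\}})-H(0)\big]+\sum_{(i,j)}H_{ij}(s).$$
By evenness, the middle sum is constant on sign vectors.

Similarly, switch on the free coordinates by increasing distance from $o$, and then the pinned ones. Since $G(0)=0$, this writes $G=\sum_jG_j$ with $|G_j|\le g_j$. For free $j$, the term $G_j$ is odd and depends only on the coordinates in $X_j$.

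Draw $s$ with the weights in (7). Given $s$, declare each pair *open* independently, with probability
$$1-e^{-H_{ij}(s)-J_{ij}}\le2J_{ij}.$$
Given the open pairs, the law of $s$ is proportional to $\prod_{\rm open}(e^{H_{ij}(s)+J_{ij}}-1)$.

Suppose that the open sets $X_{i'j'}$ do not connect $X_j$ to a pinned index. Flip the signs on $X_j$ and on everything connected to it. Each open set is flipped entirely or not at all, so the conditional law is preserved, while $G_j$ changes sign. The conditional mean of $G_j$ is therefore zero.

Otherwise, a shortest connection is an open chain from $j$. A union bound over chains completes the proof. ∎

### E. Summation

*Proof of Proposition 1.* By (8) and Lemma 5, the first sum in Lemma 6 has $|\cdot|_2$ norm at most
$$C\varepsilon\sum_be^{-\eta_3[d(b,o)+(R-|x_b|)_+]}\le C\varepsilon e^{-\eta R}.$$

Now consider a chain from $j$. Put $r_0=d(j,o)$ and $r_l=d(i_l,j_l)$. Every index in $X_j$ has $|x|\le r_0$. For $l<k$, the ordering ensures that every index in $X_{i_lj_l}$ has $|x|\le|x_{i_l}|$. Since consecutive sets intersect, induction gives $|x_{i_k}|\le r_0+\dots+r_k$. Hence

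$$r_0+\dots+r_k+(R-|x_{i_k}|)_+\ge R.\tag{11}$$

By Lemmas 4 and 5, the term of this chain is at most
$$Ce^{-\eta_1r_0}\,Z_j\,N_{i_k}\prod_{l=1}^kC\varepsilon e^{-\eta_1r_l}Z_{i_l}^2Z_{j_l}.$$
Apply Hölder's inequality with exponent $6$ to $Z_j$, to $N_{i_k}$ and to the product. By (8), Lemma 4 and (11), the $|\cdot|_2$ norm of the term is at most
$$Ce^{-\eta R}e^{-\gamma r_0}\prod_{l=1}^kC\varepsilon(1+r_l)^5e^{-\gamma r_l}.$$

Given the previous set, there are at most $C(1+r_{l-1})^2(1+r)^4$ choices of the next pair with $r_l\in[r,r+1)$. The factors $e^{-\gamma r_l}$ absorb these polynomials. The total over $j$ and all chains is therefore at most
$$Ce^{-\eta R}\sum_{k\ge1}(C\varepsilon)^k\le C\varepsilon e^{-\eta R}.$$
Together with (7), this proves the proposition. ∎

For the lower bound, write $m(o)=\langle K_{T,\ell},y\rangle$, where $K_{T,\ell}$ is the impulse response of the Kalman filter. Appendix B proves the following.

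**Lemma 7 (Tail of the Kalman filter).** *Let $\theta'>\theta$. There is $c>0$ such that, for all sufficiently small $\varepsilon$ and all $R\ge2$,*
$$\liminf_{\ell\to\infty}\liminf_{T\to\infty}\|1_{|x|>R}K_{T,\ell}\|_2\ge ce^{-\theta'R}.$$

*Proof of Theorem 1.* Part i) follows from (6), Lemma 3 and Proposition 1, with $\eta=(1-\kappa)\theta$.

For ii), note that $\frac12|m^\circ(o)|_2^2$ is the mean conditional variance of $m(o)$ given the measurements in the window. This can only decrease if we also condition on $w$ and on the part of $v$ in the window. What remains random is $v$ outside the window, so

$$\tfrac12|m^\circ(o)|_2^2\ge\|1_{|x|>R}K_{T,\ell}\|_2^2.\tag{12}$$

Take $\eta=(1-\kappa/4)\theta$ and $\theta'=(1+\kappa/4)\theta$. By (6), (12), Lemma 7 and Proposition 1,
$$\sqrt{\Delta_\infty(R)}\ge e^{-\theta'R}\big(c-C\varepsilon e^{\kappa\theta R/2}\big).$$
If $\kappa R\le\log(1/\varepsilon)$, the bracket is at least $c-C\sqrt\varepsilon\ge c/2$. ∎

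## V. Arbitrary Noise Levels: Information Structures & Performance

We prove Theorem 2. The idea is to build a surrogate plant whose optimal filter is local and whose measurements are close to the true ones in relative entropy.

Use the units $l_\Lambda,t_\Lambda,\psi_\Lambda$. Then $a=\sigma_v=1$ and $\Lambda_k\le1$. The process noise has strength $\sigma$, equal to $(1+\Lambda\sigma_v/\sigma_w)^{-1}$ in the original parameters. The hypothesis on $R$ gives $R\ge2$ and $Me^{-R/2}\le1$. Assume again that $\ell>2R$, and let $\mathcal F$ denote the drift in (2).

### A. Information structures

Cut $\mathbb T$ into $\lceil2\ell/R\rceil$ equal arcs $B$. Let $B^+$ be the $R/2$-neighborhood of $B$, and put
$$\rho_B(x)=e^{-\operatorname{dist}(x,B^c)},\qquad\varsigma_B=(\sigma^2+\rho_B^2)^{1/2}.$$
The surrogate has one field $\psi_B$ on $\mathbb T$ for each arc:

$$\partial_t\psi_B=\mathcal F(\psi_B)+1_B\varsigma_B\bar w+\mu1_{B^+\setminus B}\,y-\mu1_{B^c}\psi_B,\qquad y=\sum_B1_B\psi_B+\bar v.\tag{13}$$

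The constant $\mu=\mu(n)$ is chosen below. Let $\mathbb Q$ be the law of this Lipschitz system when $\bar w,\bar v$ are independent white noises. For $x\in B$, let $\check\psi(x,t)$ be the causal conditional mean of $\psi_B(x,t)$ under $\mathbb Q$.

Under the reference law in which $y$ is white and independent of $\bar w$, the field $\psi_B$ is a function of $\bar w$ on $B$ and of $y$ on $B^+$. The likelihood is
$$\prod_B\exp\big(\langle1_B\psi_B,y\rangle-\tfrac12\|1_B\psi_B\|_2^2\big).$$
It defines an equivalent change of measure, since the signal has finite energy under both laws.

In the Kallianpur–Striebel formula for $\psi_B$, the factors of all other arcs cancel. Thus $\check\psi(x,t)$ uses only measurements in $B^+$, which lie within distance $R$ of $x$. By spatial stationarity and Fact 1,

$$\ell\int_0^T\Delta(R,t)\,dt\le\mathbb E\|\tilde\psi-\check\psi\|_2^2=2\,\mathrm{KL}(\mathbb P_y\|\mathbb Q_y).\tag{14}$$

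### B. Performance

On the true probability space, add an independent white noise $w^\dagger$. Define $\psi_B$ by the first equation in (13), using the true $y$ and
$$\varsigma_B\bar w=\sigma w+\rho_Bw^\dagger+\mu\zeta_B\quad\text{on }B,\qquad\zeta_B=\psi-\psi_B.$$
The second equation in (13) then holds with $\bar v=v+\sum_B1_B\zeta_B$.

So the true measurements are the output of the surrogate when its inputs are white noises plus adapted drifts. Fact 2 and the data-processing inequality give

$$2\,\mathrm{KL}(\mathbb P_y\|\mathbb Q_y)\le\sum_B\int_0^T\!\!\int_B\Big(1+\frac{\mu^2}{\varsigma_B^2}\Big)\mathbb E\zeta_B^2\,dx\,dt.\tag{15}$$

Subtracting the equations for $\psi$ and $\psi_B$,
$$\partial_t\zeta_B=\mathcal F(\psi)-\mathcal F(\psi_B)-\mu\zeta_B+\mu1_{(B^+)^c}\psi+\sigma1_{B^c}w-1_B\rho_Bw^\dagger-\mu1_{B^+\setminus B}v.$$
Consider the weight
$$\varrho(x)=\rho_B(x)+Me^{-\operatorname{dist}(x,(B^+)^c)},$$
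whose logarithm is $1$-Lipschitz. For $\mu\ge1$, the three noise coefficients are at most $\mu\varrho$, and so is the $|\cdot|_2$ norm of the source $\mu1_{(B^+)^c}\psi$.

Let $\Gamma_\tau$ be the kernel of $e^{-\tau(-\partial_x^2)^n}$. The classical parabolic estimates [25] give
$$\int|\partial_x^k\Gamma_\tau|e^{|x|}dx\le C\tau^{-k/2n}e^{C\tau},\qquad\int\Gamma_\tau^2e^{2|x|}dx\le C\tau^{-1/2n}e^{C\tau}.$$
Put $A=\sup_{x,t}|\zeta_B(x,t)|_2/\varrho(x)$, which is finite. Duhamel's formula and the Itô isometry yield
$$A\le CA\sum_{k<2n}\int_0^\infty\tau^{-k/2n}e^{(C-\mu)\tau}d\tau+C_\mu.$$
Choose $\mu$ so that the coefficient of $A$ is at most $1/2$. Then $A\le C$.

On $B$ we have $\varrho=\rho_B(1+Me^{-R/2})\le2\rho_B$ and $\varsigma_B^2\le2$. Each arc therefore contributes to (15) at most
$$CT\int_0^\infty\frac{e^{-2x}}{\sigma^2+e^{-2x}}\,dx=\frac{CT}2\log(1+\sigma^{-2}).$$
There are at most $3\ell/R$ arcs. Substituting in (14) and restoring units proves Theorem 2. ∎

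## VI. Case Studies

### A. Reaction and diffusion

Take the drift $a\partial_x^2\psi+a_0\psi+f(\psi)$, with $f$ as in Assumption 2. This includes the bistable reaction $-\psi+2\tanh\psi$ and the overdamped sine-Gordon equation. In the regime of Corollary 1,
$$R_\delta=(1+o(1))\sqrt{\frac{a\sigma_v}{2\sigma_w}}\,\log\frac1\delta.$$
To first order, the radius does not depend on the reaction term, and so not on the correlation length of the state.

### B. Swift–Hohenberg equation with saturation

Take the drift $-(\partial_x^2+l_A^{-2})^2\psi+r(\psi)$. Let $r$ be smooth, equal to the usual cubic on a bounded interval of any size, and linear with negative slope outside a larger one. Assumption 2 holds, and Corollary 1 applies with
$$\theta=\sin(\pi/8)\,(\sigma_w/\sigma_v)^{1/4}.$$
The required sensor accuracy depends on the interval. The unsaturated cubic is not covered.

### C. Advection with poor sensors

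Given a large $R$, consider
$$\partial_t\psi=-(-\partial_x^2)^n\psi-\partial_x\psi-\psi/R+w/R,\qquad y=\psi+v.$$
Here $\Lambda=1$ and $M\le C$, so Theorem 2 bounds the time-averaged loss by $C\log R/R$.

Let $K_1(x,\tau)$ be the steady-state Kalman impulse response on the line for $R=1$ without advection. It is even in $x$, and its Fourier transform never vanishes (Appendix B). By scaling and a change of frame, the impulse response of the present plant is
$$R^{-1-1/2n}K_1\big(R^{-1/2n}(x-\tau),\ \tau/R\big).$$
The region $\{\tau>R,\ x>\tau\}$ lies outside the window. The argument for (12) and the limits in Appendix B give
$$\Delta_\infty(R)\ge\tfrac12R^{-1-1/2n}\int_1^\infty\!\!\int_{\mathbb R}K_1^2\,dx\,d\tau.$$
Thus the factor $1/R$ in Theorem 2 cannot be replaced by an exponential in $R/l_\Lambda$, or by a power with exponent above $1+1/(2n)$.

## VII. Conclusion & Future Work

*Conclusion.* For the plants of Assumption 2 with accurate sensors, the branch points of the linear Kalman gain determine the value of distant measurements to the optimal nonlinear filter. The upper bound holds at every radius beyond $2l_*$. The matching lower bound holds down to any fixed power of the sensor noise. For Lipschitz plants at arbitrary positive noise levels, a time-averaged loss of order $1/R$ is still achievable.

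*Future Work.* We have not proved the lower bound of Theorem 1 at arbitrarily large radii for a fixed nonlinear plant. Polynomial nonlinearities and higher spatial dimensions remain open, as does the gap between the exponents $1$ and $1+1/(2n)$. It would also be useful to know what becomes of the matching condition of [1] when the plant is nonlinear.

## Appendix: The Complex Spatial Frequency Plane

Put $S=\sqrt{1+\alpha^2}$ and $L=\alpha+S=1/(S-\alpha)$. The function $L$ is the symbol of the steady-state Kalman gain studied in [1].

### A. Proof of Lemma 1

Let $Q(\tau)=1+L^2e^{-2S\tau}$. Solving the Riccati equation gives, for $t'\le t$,

$$P(\tau)=\frac{L(1-e^{-2S\tau})}{Q(\tau)},\qquad\hat{\mathcal U}(t,t')=e^{-S(t-t')}\frac{Q(T-t)}{Q(T-t')}.\tag{16}$$

We show that these symbols have no singularities in
$$\mathscr S=\{\lambda\in\mathbb C:|\Im\lambda|\le\eta_5\max(1,|\lambda|)\}.$$
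Since $\eta_5<\sin(\pi/4n)$, the map $\lambda\mapsto-\lambda^{2n}$ sends $\mathscr S$ into the open set
$$\Omega=\{\Re\alpha<0\}\cup\{|\alpha|<1\}.$$
It also satisfies $\Re\lambda^{2n}\ge c|\lambda|^{2n}$ for $\lambda\in\mathscr S$ with $|\lambda|\ge1$.

For $\alpha\in\Omega$, write $\alpha=\sinh(u_1+iu_2)$ with $|u_2|<\pi/2$. Then $S=\cosh(u_1+iu_2)$ has positive real part, and $L=e^{u_1+iu_2}$. A zero of $Q$ at some $\tau\ge0$ would require
$$u_1=\tau\cosh u_1\cos u_2,\qquad u_2-\tau\sinh u_1\sin u_2\in\tfrac\pi2+\pi\mathbb Z.$$

The first condition gives $u_1\ge0$, and hence $\Re\alpha\ge0$. Then $|\alpha|^2=\sinh^2u_1+\sin^2u_2<1$, so $\sinh u_1<\cos u_2$. It follows that
$$0\le\tau\sinh u_1=\frac{u_1\tanh u_1}{\cos u_2}<1.$$
The left side of the second condition then has modulus at most $|u_2|<\pi/2$, a contradiction. So $Q$ has no zero. As $Q\to1$ when $\tau\to\infty$, it is bounded away from zero on compact subsets of $\Omega$, uniformly in $\tau$.

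For large $|\lambda|$ in $\mathscr S$, we have $S\sim-\alpha\sim\lambda^{2n}$ and $L=O(|\lambda|^{-2n})$, uniformly in $\varepsilon\le1$. For small $\varepsilon$, the symbol $\alpha$ maps the remaining bounded part of $\mathscr S$ into a fixed compact subset of $\Omega$. Hence the symbols (16) are analytic on $\mathscr S$, and with $\tau=t-t'$,
$$|P|\le C(1+|\lambda|)^{-2n},\qquad|\hat{\mathcal U}|\le Ce^{-c_0(1+|\lambda|^{2n})\tau}.$$

Move the contour of Fourier inversion to the boundary of $\mathscr S$ on which $|e^{i\lambda x}|=e^{-\eta_5|x|\max(1,|\lambda|)}$. The kernel of $\mathcal U$ on the line is then at most
$$Ce^{-\eta_5|x|-c_0\tau}\big(1+\min(|x|^{-1},\tau^{-1/2n})\big).$$
The singular factor is locally square integrable in $(x,\tau)$. The same bound holds after multiplying the symbol by the bounded function $\lambda^kP$, for $k<2n$.

For $|x|\ge1$, the decay of $e^{i\lambda x}$ along the contour absorbs any power of $\lambda$. This gives the claim for $\mathcal U\partial_x^k$. The claim for $\mathcal P$ follows because $P$ is integrable on the contour. Periodization preserves these bounds, since $\ell\ge4$. ∎

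### B. Proof of Lemma 7

At time lag $\tau$, the symbol of $K_{T,\ell}$ is $P(T-\tau)\exp\int_{T-\tau}^T(\alpha-P)$. As $T\to\infty$, it tends to
$$\hat K(\lambda,\tau)=Le^{-S\tau}.$$
The squared norm of $K_{T,\ell}$ is at most the error variance of the linear problem, which is bounded in $T$. So $K_{T,\ell}$ converges weakly to the periodization of $K$. That periodization tends to $K$ pointwise as $\ell\to\infty$. By lower semicontinuity and Fatou's lemma, it is enough to bound the tail of $K$.

For small $\varepsilon$, the zeros of $1+\alpha^2$ closest to the real axis in the upper half-plane are $\lambda_+$ and $-\overline{\lambda_+}$. They are simple, and $\lambda_+=e^{i\pi/4n}+O(\varepsilon)$. Any others lie a fixed distance higher.

For $\tau\in[1,2]$ and $x>0$, lift the inversion contour slightly above these two points, around vertical cuts. The jump of $\hat K$ across a cut is, up to sign,
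$$2S\cosh(S\tau)-2\alpha\sinh(S\tau)=2S\big(1-\alpha\tau+O(S^2)\big).$$
At the branch points $\alpha=\pm i$, so $|1-\alpha\tau|\ge1$. Watson's lemma gives
$$K(x,\tau)=x^{-3/2}e^{-x\Im\lambda_+}\Big[\Re\big(c_\tau e^{ix\Re\lambda_+}\big)+O(1/x)\Big],\qquad|c_\tau|\ge c,$$
uniformly in $\tau\in[1,2]$ and in small $\varepsilon$.

Integrate $K^2$ over these $\tau$ and over one period in $x$ beyond $R$. For large $R$,
$$\|1_{|x|>R}K\|_2\ge cR^{-3/2}e^{-R\Im\lambda_+}.$$
By monotonicity, this extends to all $R\ge2$ with a smaller $c$. Finally, $\Im\lambda_+\le(\theta+\theta')/2$ for small $\varepsilon$. ∎
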